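# Ear Decompositions of Simplex Adjacency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation of a degenerate linear optimization model retains only a part of its Simplex Adjacency graph. We ask what the discarded part looks like. We show that the feasible bases of any feasible model are exhausted by a sequence of arbitrarily small nondegenerate perturbations, in which the new bases of each perturbation form exactly one of its faces. For a bounded feasible region in $R^n$, it follows that the graph is $n$-connected, that the length of the sequence is the multiplicity of the eigenvalue $n$ of the signed adjacency matrix, and that the inequalities of Chari and Swartz hold for the $h$-vector of the model. For a strictly feasible model, the graph of optimal bases of a $\sigma$-degenerate optimal vertex ($\sigma\ge1$) is $\sigma$-connected.

Key words: Simplex Method, Degeneracy Graphs, Perturbation, Convex Ear Decomposition

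## 1. Introduction

The Simplex Adjacency (SA-)graph of Sierksma and Tijssen[13] records all feasible bases of a linear optimization model, together with the positive and negative pivots between them. It is connected, and so is the subgraph of optimal bases of an optimal vertex; see Kruse[9], Zörnig and Gal[16], and [13]. Gal[7] surveys the subgraphs belonging to a single vertex, and Bérczi et al.[2] bound distances in the whole graph. The classical treatment of degeneracy is to perturb the right hand side (Charnes[5]). This selects the graph of one simple polyhedron inside the SA-graph and ignores all other nodes. Can the whole graph be assembled from faces of such polyhedra, with every node used exactly once?

We show that it can. For bounded regions the answer is a convex ear decomposition in the sense of Chari[4], and it joins two theories. Nondegenerate bounded models give simple polytopes, for which one has the theorems of Balinski[1], Bruggesser and Mani[3], and Stanley[14]. Models with a single vertex give matroids, for which counterparts are due to Liu[10], Provan and Billera[12], Chari[4], and Swartz[15]. We know of no such results for general degenerate models. The general case does not reduce to that of a single vertex, although Theorem 6 of [13] suggests this. The 5-cycle is the SA-graph of a pentagon, whereas two nodes at distance two in the basis graph of a matroid have at least two common neighbors.

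## 2. Perturbations in Simplex Adjacency Graphs

Let $P=\{Ax\le b;\ x\ge0\}$ be a constraint collection with $A\in R^{m\times n}$ and $m,n\ge1$, whose feasible region $pol(P)$ is nonempty. We write all its constraints, including the nonnegativities, as

$$a_ix\le\beta_i\qquad(i\in E=\{1,\dots,m+n\}),$$

so that the $i$th variable is $x_i=\beta_i-a_ix$. A set $S\subseteq E$ is *independent* if the rows $a_i$, $i\in S$, are linearly independent. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ to $S+e$ and $S-e$.

The nodes of $SA(P)$ are the feasible bases. We identify each with its *cobasis*, the independent set of the $n$ nonbasic indices. Two nodes are adjacent iff they have the form $R+p$ and $R+q$. If $z\ne0$ satisfies $a_iz=0$ for all $i\in R$, the corresponding pivot entry in the Tucker Simplex tableau is

$$-\,a_qz/a_pz. \tag{1}$$

The edge is called positive or negative according to the sign of (1). The positive edges form the spanning subgraph $SA(P)_+$.

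For $w\in R^E$, let $P(w)$ be the collection $a_ix\le w_i$ $(i\in E)$. Up to a translation of $x$, it differs from $P$ only in $b$. Define

$$\Delta(w)=\{S\text{ independent}\mid\text{some }x\in pol(P(w))\text{ has }a_ix=w_i\text{ for all }i\in S\},$$

and $\Delta(P)=\Delta(\beta)$. Every nonempty face contains a vertex, so $\Delta(w)$ consists of the subsets of the feasible cobases of $P(w)$. It is the empty family if $P(w)$ is infeasible.

We call $w$ *generic* if the equations $a_ix=w_i$ $(i\in S)$ are unsolvable for every dependent set $S$. The generic vectors form an open dense set. A *perturbation* of $P$ is a feasible collection $P(w)$ with $w$ generic and $\Delta(w)\subseteq\Delta(P)$. Two standard facts will be used.

**(F1)** The right hand sides for which a fixed system of weak linear inequalities is solvable form a closed set.

**(F2)** If $w$ is generic, then $pol(P(w))$ is empty or a simple polyhedron of full dimension, and its nonempty faces correspond one-to-one to the members of $\Delta(w)$. Moreover, $\Delta(w')=\Delta(w)$ for all $w'$ near $w$.

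In the last assertion, one inclusion follows from (F1). The other holds because a basis with positive basic variables stays feasible.

Let $K\subseteq K'$ be families of subsets of $E$, both closed under taking subsets. An *ear sequence from $K$ to $K'$* consists of generic vectors $w^1,\dots,w^k$ $(k\ge0)$ and sets $\tau_j\in\Delta(w^j)$ such that the families

$$K_0=K,\qquad K_j=K_{j-1}\cup\Delta(w^j)$$

satisfy $K_k=K'$ and

$$K_j\setminus K_{j-1}=\{S\in\Delta(w^j)\mid\tau_j\subseteq S\}\qquad(j=1,\dots,k). \tag{2}$$

Note that no member of $K_{j-1}$ contains $\tau_j$, and that ear sequences can be concatenated.

An *ear sequence of $P$* is one from the empty family to $\Delta(P)$. In that case each $P_j=P(w^j)$ is a perturbation of $P$. We denote by $F_j$ the face of $pol(P_j)$ on which the constraints in $\tau_j$ are binding. By (2), the feasible bases of $P_j$ that are feasible for none of $P_1,\dots,P_{j-1}$ are exactly the vertices of $F_j$. Also $\tau_1=\emptyset$, while $\tau_j\neq\emptyset$ for $j\ge2$.

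**Theorem 1** *Every feasible constraint collection $P$ has an ear sequence, and its vectors $w^j$ can be chosen arbitrarily close to $\beta$. In particular, the nodes of $SA(P)$ are partitioned into the vertex sets of the simple polyhedra $F_1,\dots,F_k$. The $j$th part induces the graph of $F_j$, with positive edges only.*

The proof widens the constraint hyperplanes into slabs, one at a time. Moving one hyperplane through its critical positions is a familiar device for simple polytopes (McMullen[11]). Lifting a decomposition from one dimension lower is the step used for matroids by Chari[4].

**Proof.** We use induction on the dimension. We therefore allow any finite family of linear forms $a_i$ $(i\in E)$ that span the dual of a space of dimension $d\ge0$; some of the forms may be zero. The definitions above, (F1), and (F2) apply unchanged. Inequalities between vectors are meant in every coordinate, and $\mathbf 1$ is the all-one vector.

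For $l<u$ in $R^E$, let $\Delta(l,u)$ be the family of independent sets $S$ for which there is a point $x$ with

$$a_ix<u_i\quad(i\in E),\qquad a_ix>l_i\quad(i\in S).$$

We call $x$ a *witness* for $S$. It remains a witness under small changes of $l$ and $u$. Clearly,

$$\Delta(w)\subseteq\Delta(l,u)\quad\text{whenever }l<w<u. \tag{3}$$

An ear sequence *lies in* $(l,u)$ if $l<w^j<u$ for all $j$. We prove two assertions.

$(A_d)$ *If $l<u$, there is an ear sequence in $(l,u)$ from the empty family to $\Delta(l,u)$.*

$(B_d)$ *If $l\le l'<u$, there is an ear sequence in $(l,u)$ from $\Delta(l',u)$ to $\Delta(l,u)$.*

Assertion $(B_0)$ is trivial, since for $d=0$ the family $\Delta(l,u)$ does not depend on $l$.

*Step 1: $(B_d)$ implies $(A_d)$.* We may assume that $\Delta(l,u)$ is nonempty. Fix a witness for each of its members. Choose a generic $u'$ with $l<u'<u$, so close to $u$ that these witnesses remain valid. Then $\Delta(l,u')=\Delta(l,u)$, and $P(u')$ is feasible. For small $\delta>0$ we have $l\le u'-\delta\mathbf 1$ and

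$$\Delta(u'-\delta\mathbf 1,u')=\Delta(u').$$

Here $\subseteq$ follows from (F1), and $\supseteq$ follows from (F2) and (3) with $w=u'-\frac12\delta\mathbf 1$. Start with $w^1=u'$ and $\tau_1=\emptyset$, and continue with the sequence from $\Delta(u'-\delta\mathbf 1,u')$ to $\Delta(l,u')$ given by $(B_d)$.

In Steps 2–4 we derive $(B_d)$ from $(A_{d-1})$ and $(B_{d-1})$.

*Step 2: Reduction to one critical position.* By lowering the coordinates one at a time, we may assume that $l$ and $l'$ differ only in coordinate $e$. We may also assume that $a_e\neq0$, since otherwise no independent set contains $e$.

Put $E'=E-e$, and restrict the forms $a_i$ $(i\in E')$ to the hyperplane $a_ex=0$. This gives a system of dimension $d-1$, whose families we denote by $\Delta'$. A set $S\subseteq E'$ is independent in it iff $S+e$ is independent in the original system. Choose $z$ with $a_ez=1$, and define for real $t$

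$$l^t_i=l_i-t\,a_iz,\qquad u^t_i=u_i-t\,a_iz\qquad(i\in E'),\qquad L(t)=\Delta'(l^t,u^t).$$

Thus $S\in L(t)$ iff $S+e$ is independent and some $x$ satisfies

$$a_ex=t,\qquad a_ix<u_i\ \ (i\in E'),\qquad a_ix>l_i\ \ (i\in S).$$

Hence $J_S=\{t\mid S\in L(t)\}$ is an open interval, possibly empty or unbounded.

For $s<u_e$, let $K(s)$ be the family $\Delta(l,u)$ with $l_e$ replaced by $s$. Its members that avoid $e$ do not depend on $s$, and $S+e\in K(s)$ iff $J_S$ meets the interval $(s,u_e)$. Therefore, for $s'<s<u_e$,

$$K(s')\setminus K(s)=\{S+e\mid J_S\neq\emptyset,\ s'<\sup J_S\le s\}. \tag{4}$$

So, as $s$ decreases from $l'_e$ to $l_e$, the family $K(s)$ changes only when $s$ drops below one of finitely many values $t\in(l_e,l'_e]$. Fix such a $t$. It suffices to find an ear sequence in $(l,u)$ from $K(t)$ to $K(t-2\varepsilon)$ for a small $\varepsilon>0$.

We take $\varepsilon$ so small that $t-2\varepsilon\ge l_e$ and no $J_S$ has an endpoint in $[t-2\varepsilon,t)$. Then $L(t)\subseteq L(t-\varepsilon)$, and (4) becomes

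$$K(t-2\varepsilon)\setminus K(t)=\{S+e\mid S\in L(t-\varepsilon)\setminus L(t)\}. \tag{5}$$

*Step 3: For small $\varepsilon$, there is an ear sequence in $(l^{t-\varepsilon},u^{t-\varepsilon})$ from $L(t)$ to $L(t-\varepsilon)$.* If $L(t)$ is the empty family, this is $(A_{d-1})$. Otherwise, fix witnesses for the members of $L(t)$, including a witness $y^0$ for $\emptyset$. Choose $\delta>0$ such that $l^t+\delta\mathbf 1<u^t$ and these witnesses remain valid for $\Delta'(l^t+\delta\mathbf 1,u^t)$. We claim that

$$\Delta'(l^t+\delta\mathbf 1,\,u^{t-\varepsilon})=L(t)\quad\text{for all small }\varepsilon>0. \tag{6}$$

The fixed witnesses give $\supseteq$. Conversely, suppose that $S$ belongs to the left side for arbitrarily small $\varepsilon$. By (F1), the hyperplane $a_ex=0$ contains a point $y$ with

$$a_iy\le u^t_i\quad(i\in E'),\qquad a_iy\ge l^t_i+\delta\quad(i\in S).$$

Moving $y$ slightly towards $y^0$ gives a witness for $S\in L(t)$. As there are only finitely many sets $S$, (6) follows.

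For small $\varepsilon$ we also have $l^{t-\varepsilon}\le l^t+\delta\mathbf 1<u^{t-\varepsilon}$. Hence $(B_{d-1})$ and (6) provide the required sequence.

*Step 4: Lifting the sequence.* Let $v^j$, $\rho_j$, and $L_j$ be the vectors, the sets, and the successive families of the sequence of Step 3. Define

$$w^j_e=t-\varepsilon,\qquad w^j_i=v^j_i+(t-\varepsilon)\,a_iz\quad(i\in E'),\qquad\tau_j=\rho_j+e.$$

Then $w^j$ lies in the open box that defines $K(t-2\varepsilon)$, and for $S\subseteq E'$,

$$S+e\in\Delta(w^j)\iff S\in\Delta'(v^j). \tag{7}$$

Since $v^j$ is generic, (F2) shows that both properties survive a small change of $w^j$. We may therefore take $w^j$ generic.

By (3), the members of $\Delta(w^j)$ that avoid $e$ belong to $K(t-2\varepsilon)$, and hence to $K(t)$. If $S\in L(t)$, then $S+e\in K(t)$, because $J_S$ is open. Together with (7), this gives

$$K(t)\cup\Delta(w^1)\cup\dots\cup\Delta(w^j)=K(t)\cup\{S+e\mid S\in L_j\setminus L(t)\}.$$

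By (5), the union on the right is disjoint, and for the last $j$ it equals $K(t-2\varepsilon)$. The members added at stage $j$ are thus the sets $S+e$ with $S\in L_j\setminus L_{j-1}$. By (7), these are exactly the members of $\Delta(w^j)$ that contain $\tau_j$. This proves $(B_d)$.

*Step 5: Conclusion.* By (F1) and (3), we have $\Delta(\beta-\eta\mathbf 1,\beta+\eta\mathbf 1)=\Delta(P)$ for all small $\eta>0$. Now $(A_n)$ gives an ear sequence of $P$, and (2) gives the partition. Two cobases $R+p$ and $R+q$ of $P_j$ are the two ends of the edge of $pol(P_j)$ that corresponds to $R$. The constraints $p$ and $q$ bound this edge in opposite directions, so (1) is positive. ■

As an illustration, take the square pyramid

$$P=\{x_1+x_3\le1;\ x_2+x_3\le1;\ x_1,x_2,x_3\ge0\},$$

with slack variables $x_4$ and $x_5$. One of the tableaus of the apex reads:

| | rhs | $x_1$ | $x_2$ | $x_4$ |
|---|---|---|---|---|
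| $-x_3=$ | $-1$ | $1$ | $0$ | $1$ |
| $-x_5=$ | $0$ | $-1$ | $1$ | $-1$ |

There are eight feasible bases, four of them at the apex. The choice $b=(1,1+\varepsilon)$ gives a triangular prism $F_1$. It misses $\{x_3,x_1\}$ and $\{x_3,x_4\}$, the bases reached by the two negative pivots in this tableau. The choice $b=(1+\varepsilon,1)$ gives a second prism, in which the missing bases are the ends of the edge $F_2$ with $x_2=x_5=0$.

In general the perturbations cannot be taken in any order. For a pyramid over a pentagon they correspond to the five triangulations of a pentagon. If the first two have no common diagonal, the second contributes a path of three nodes, which is not a face.

## 3. Higher Connectivity in Simplex Adjacency Graphs

A graph is *$n$-connected* if it has more than $n$ nodes and stays connected when fewer than $n$ nodes are deleted. Balinski[1] proved that the graph of an $n$-dimensional polytope is $n$-connected. The next theorem extends this to the graph of all feasible bases. The region need not be fully dimensional.

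**Theorem 2** *If $pol(P)\subseteq R^n$ is bounded, then $SA(P)$ is $n$-connected and $SA(P)_+$ is $n$-edge-connected.*

**Proof.** Take an ear sequence of $P$, and let $G_j$ be the subgraph of $SA(P)$ induced by the nodes in $K_j$. Each $pol(P_j)$ has the same recession cone as $pol(P)$, and so is a simple $n$-polytope. Hence $G_1$ is $n$-connected. Also, every member of $K_j$ of size $n-1$ lies in at least two nodes of $G_j$, since it corresponds to an edge of one of these polytopes.

Let $j\ge2$, and assume that $G_{j-1}$ is $n$-connected. Call its nodes *old*, and let $N$ be a vertex of $F_j$. It suffices to find $n$ paths from $N$ to old nodes, any two of which share only $N$. Indeed, after the deletion of fewer than $n$ nodes, each remaining vertex of $F_j$ is then still joined to the connected remainder of $G_{j-1}$.

For each $p\in\tau_j$, the set $N-p$ belongs to $K_{j-1}$ by (2). So there is an old node $M_p$ with $M_p\cap N=N-p$. This gives $|\tau_j|$ paths of length one.

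Now fix $e\in\tau_j$. For each $p\in N\setminus\tau_j$, let $N_p$ be the other end of the edge $N-p$ of $F_j$. By (2), $N_p-e$ belongs to $K_{j-1}$, so it lies in at least two old nodes. Neither contains $e$, because $N_p$ is not old, and at most one contains $p$. Let $M_p$ be one that avoids $p$. Then $M_p\cap N=N-p-e$, and $N,N_p,M_p$ is a path.

The $n$ old nodes $M_p$ have distinct intersections with $N$. The nodes $N_p$ are distinct and not old. So the paths are as required, and by induction $G_k=SA(P)$ is $n$-connected.

Finally, the graph of each $pol(P_j)$ is an $n$-edge-connected subgraph of $SA(P)_+$. For $j\ge2$ it contains an old node, because $F_j$ is a proper face. A union of two $n$-edge-connected graphs with a common node is $n$-edge-connected, and these graphs cover all nodes. ■

The negative pivots are needed for the first assertion. Let $P$ consist of $x\ge0$ and two copies of $x_1+\dots+x_n\le1$. Then $SA(P)_+$ consists of two complete graphs on $n+1$ nodes that share only the origin, so it has a cut node. Boundedness is needed too, since the SA-graph of a nondegenerate unbounded polygon is a path. The number $n$ is best possible, because nondegenerate bounded models have $n$-regular SA-graphs.

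## 4. Counting in Simplex Adjacency Graphs

The construction in Theorem 1 involves many choices. For bounded regions, however, the length of the sequence is determined by the signs of the pivots. Let $\Sigma(P)$ be the *signed adjacency matrix* of $SA(P)$, with entry $1$ for a positive edge, $-1$ for a negative edge, and $0$ elsewhere. For a nonempty face $F$ of $pol(P)$, put

$$\mu(F)=\sum_S(-1)^{\,n-\dim F-|S|},$$

where $S$ runs over the independent sets of constraints that are binding on all of $F$. These constraints form a matroid of rank $n-\dim F$, and $\mu(F)\geq 0$ is the value of its Tutte polynomial at $(0,1)$.

**Theorem 3** *Let $pol(P)\subseteq R^n$ be bounded, and let $P_1,\dots,P_k$ be the perturbations of any ear sequence of $P$.*

- (a) *The largest eigenvalue of $\Sigma(P)$ is $n$, with multiplicity $k$. The characteristic vectors $\chi_j$ of the sets of feasible bases of the $P_j$ form a basis of its eigenspace.*
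- (b) *$k=\sum_F\mu(F)$, where $F$ runs over all nonempty faces of $pol(P)$, including $pol(P)$.*

**Proof.** (a) For each $R\in\Delta(P)$ of size $n-1$, fix $z_R\ne0$ with $a_iz_R=0$ for all $i\in R$. Let $D$ be the matrix with a row for each such $R$ and a column for each node $N$. Its entry is the sign of $a_pz_R$ if $N=R+p$, and $0$ if $R\not\subseteq N$. By (1),

$$D^TD=nI-\Sigma(P).$$

So no eigenvalue exceeds $n$, and the eigenspace of $n$ is the kernel of $D$. Each $R$ lies in either zero or two cobases of $P_j$, and in the latter case the two entries of $D$ are opposite. Hence $D\chi_j=0$. The $\chi_j$ are linearly independent, since $\chi_1,\dots,\chi_{j-1}$ vanish on the vertices of $F_j$ and $\chi_j$ does not.

Suppose that $D\xi=0$ and that $\xi$ vanishes outside $K_j$. If $R$ corresponds to an edge of $F_j$, then $\tau_j\subseteq R$, so the two ends of this edge are the only nodes in $K_j$ that contain $R$. Therefore $\xi$ has the same value at both ends. Since the graph of $F_j$ is connected, $\xi$ is constant on the vertices of $F_j$. After subtracting a multiple of $\chi_j$, it vanishes outside $K_{j-1}$. Repeating this for $j=k,\dots,1$ shows that the $\chi_j$ span the kernel.

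(b) Euler's relation says that the sum of $(-1)^{\dim G}$ over the nonempty faces $G$ of a nonempty polytope is $1$. Applying it to each $F_j$ and using (2), we obtain

$$k=\sum_{S\in\Delta(P)}(-1)^{n-|S|}. \tag{8}$$

For $S\in\Delta(P)$, the same relation gives $1=\sum_F(-1)^{\dim F}$, summed over the nonempty faces of $pol(P)$ on which $S$ is binding. Multiply each term of (8) by this sum, and interchange the summations. ■

When $pol(P)$ is a single point, the equations $D\xi=0$ are essentially the cocircuit equations with which De Loera et al.[6] describe the span of the triangulations of a configuration. In that case $D^TD$ is, up to signs, a matroid Laplacian of Kook et al.[8].

For a pyramid over a $q$-gon, described by its facets, only the apex and the pyramid itself contribute to (b). Hence $k=1+\binom{q-1}{3}$, although the number of different perturbations grows exponentially with $q$.

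A finer count is given by the *$h$-vector* of $P$, defined by

$$\sum_{i=0}^n h_i\lambda^i=\sum_{S\in\Delta(P)}\lambda^{|S|}(1-\lambda)^{n-|S|}.$$

Its entries add up to the number of feasible bases. For a nondegenerate bounded model it is the usual $h$-vector of a simple polytope.

We recall a definition and a result. A *convex ear decomposition* writes a simplicial complex of dimension $n-1$ as a union $\Gamma_1\cup\dots\cup\Gamma_k$. Here $\Gamma_1$ is the boundary complex of a simplicial $n$-polytope. Each later $\Gamma_j$ is an $(n-1)$-ball that is a proper subcomplex of such a boundary complex, and it meets $\Gamma_1\cup\dots\cup\Gamma_{j-1}$ exactly in its own boundary. By Chari[4] and Swartz[15, Corollary 3.10], the $h$-vector of such a complex satisfies

$$h_i\le h_{n-i}\ \ (i\le n/2),\qquad (h_0,\,h_1-h_0,\dots,\,h_{\lfloor n/2\rfloor}-h_{\lfloor n/2\rfloor-1})\text{ is an M-vector}. \tag{9}$$

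An M-vector is the Hilbert function of a graded quotient of a polynomial ring. In particular, its entries are nonnegative.

**Theorem 4** *Let $P$ be a feasible constraint collection.*

- (a) *The complex $\Delta(P)$ is shellable. The nodes of $SA(P)$ can be ordered so that, for every $i$, exactly $h_i$ tableaus have precisely $i$ columns in which some pivot leads to an earlier node.*
- (b) *If $pol(P)$ is bounded, then $\Delta(P)$ has a convex ear decomposition. Hence (9) holds. Moreover, $h_n$ is the number $k$ of Theorem 3.*

**Proof.** (a) Take an ear sequence. Choose a linear function with positive coefficients that has distinct values on the vertices of each $F_j$. It is bounded below on every $F_j$. Order the nodes first by $j$, and then by increasing value. For a node $N$, let $r(N)$ be the set of $p\in N$ such that $N-p$ lies in an earlier node. The order is a shelling if a set $S\subseteq N$ lies in no earlier node exactly when $r(N)\subseteq S$.

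If $p\in r(N)\setminus S$, then $S\subseteq N-p$ lies in an earlier node. Conversely, let $r(N)\subseteq S\subseteq N$, where $N$ is a vertex of $F_j$. By (2), $\tau_j\subseteq r(N)\subseteq S$. So $S$ lies in no node of $K_{j-1}$, and it determines a face of $F_j$. If $N$ did not minimize the function on this face, an improving edge would lead to an earlier node containing $N-p$ for some $p\notin S$. This contradicts $r(N)\subseteq S$.

Thus the intervals $\{S\mid r(N)\subseteq S\subseteq N\}$ partition $\Delta(P)$. The interval of $N$ contributes $\lambda^{|r(N)|}$ to the sum that defines the $h$-vector.

(b) Each $\Delta(w^j)$ is the boundary complex of a simplicial polytope polar to $pol(P_j)$. Let $\Gamma_j$ consist of the subsets of those cobases of $P_j$ that contain $\tau_j$. Then $\Gamma_1=\Delta(w^1)$, and (2) gives $\Gamma_1\cup\dots\cup\Gamma_j=K_j$.

For $j\ge2$, the complex $\Gamma_j$ is the join of the simplex $\tau_j$ with the boundary complex of a polar of $F_j$. It is therefore a ball, whose boundary consists of the members that do not contain $\tau_j$. By (2), these are exactly its members in $K_{j-1}$. Finally, $h_n$ equals the right side of (8). ■

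For the square pyramid, the prism $F_1$ contributes $(1,2,2,1)$ and the edge $F_2$ contributes $(0,0,1,1)$, so $h=(1,2,3,2)$.

## 5. Optimal Bases in Simplex Adjacency Graphs

Let $v$ be an optimal vertex of the model $\max\{c^Tx\mid Ax\le b;\ x\ge0\}$. As in [13], $OptSA(P)^v$ is the subgraph induced by the optimal bases of $v$, and $OptSA(P)^v_-$ is its negative part. We call $v$ *$\sigma$-degenerate* if exactly $n+\sigma$ constraints are binding at $v$. We call $P$ *strictly feasible* if all $m+n$ variables are positive at some feasible point.

Zörnig and Gal[16] proved that $OptSA(P)^v$ is connected. Sierksma and Tijssen[13, Theorem 4] proved that $OptSA(P)^v_-$ is connected when $pol(P)$ is fully dimensional. For strictly feasible models, both statements become stronger as the degeneracy grows.

**Theorem 5** *Let $P$ be strictly feasible, and let $v$ be a $\sigma$-degenerate optimal vertex with $\sigma\ge1$.*

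- (a) *$OptSA(P)^v$ is $\sigma$-connected, and $OptSA(P)^v_-$ is $\sigma$-edge-connected.*
- (b) *The nodes of $OptSA(P)^v$ can be partitioned into sets that induce graphs of simple polytopes, with negative edges only, such that one polytope has dimension $\sigma$ and the number of sets is the multiplicity of the least eigenvalue of the signed adjacency matrix. This eigenvalue is $-\sigma$.*

**Proof.** We use the duality of [13, Theorem 3]. Let $T$ be the set of constraints that are binding at $v$. A cobasis $N\subseteq T$ is optimal iff $c^T$ is a nonnegative combination of the $a_i$ with $i\in N$. So the optimal cobases of $v$ are the feasible bases of the system

$$\sum_{i\in T}y_ia_i=c^T,\qquad y\ge0.$$

Solving this system for one basis gives a constraint collection $P'$ with $n$ rows and $\sigma$ columns. Apart from the right hand sides, its tableaus are the negative transposes of the degenerate rows of the optimal tableaus of $v$. Hence $OptSA(P)^v\cong SA(P')$, with the signs of all edges reversed.

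Let $x^0$ be a strictly feasible point. If $y\ge0$ and $\sum_{i\in T}y_ia_i=0$, then

$$\sum_{i\in T}y_i(\beta_i-a_ix^0)=\sum_{i\in T}y_ia_i(v-x^0)=0,$$

and so $y=0$. Thus $pol(P')\subseteq R^\sigma$ is bounded. The assertions now follow from Theorems 1, 2, and 3, applied to $P'$. ■
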